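# Projected Normal Distribution: Minimax Accuracy of Approximations Based on k Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing a Gaussian vector $\mathbf x\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ by $\sqrt{\mathbf x^T\mathbf x+c}$ gives the projected normal distribution when $c=0$, and a model of divisive normalization when $c>0$. Herrera-Esposito and Burge approximate each entry of its first and second moments from the means, variances and covariance of two auxiliary variables. We determine how far this approach can be taken. We allow every formula that computes an entry from the exact joint moments, up to order $k\ge2$, of that entry's auxiliary variables. Over the models with $\boldsymbol\Sigma\preceq\mathbf I$, $\|\boldsymbol\mu\|^2\ge\rho$ and $c\ge\kappa$, in any dimension $n\ge\lceil k/2\rceil+3$, the smallest worst-case absolute error is

$$R=\max_{0<q<1}\;q^k(1-q)^{k/2}\exp\Big(-\frac{2\rho q}{(1+q)^2}-\frac{2\kappa q}{(1-q)^2}\Big),$$

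up to a factor polynomial in $\log(1/R)$. With unrestricted parameters, the optimal rate in these dimensions is $(4/27)^{k/2}$. The lower bound comes from an explicit pair of Gaussian vectors. The upper bound is attained by refitting a Gaussian model and is not a closed formula. For fixed $k$ and $\rho+\kappa\ge2$, we also give a closed formula that is optimal up to a factor depending only on $k$. At $k=2$ it is the formula of Herrera-Esposito and Burge, whose worst-case error therefore cannot be reduced by more than an absolute constant factor using the same inputs, for any $n\ge4$.

## 1 Introduction

The direction of a Gaussian vector follows the projected normal distribution, a flexible model for data on the sphere (Paine et al., 2018). Adding a constant under the square root of the denominator gives a standard model of divisive normalization in neural populations (Carandini and Heeger, 2012). In both settings the first two moments of the normalized vector are of direct interest.

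Herrera-Esposito and Burge (2025) approximate these moments entry by entry. They write each entry as the expectation of a function of two auxiliary variables, which are linear or quadratic in the Gaussian vector. They then expand that function to second order, as Paolella (2003) does for ratios of quadratic forms. In their simulations the approximations are accurate, and improve as the noise decreases and the dimension grows. No error bound is given.

Higher moments of the auxiliary variables are also known in closed form (Mathai and Provost, 1992). They could be used in a longer expansion, a rational approximation or a fitted surrogate distribution, as is common for quadratic forms (Liu et al., 2009; see Ahmed et al., 2026, for a review). This raises two questions. Could a better formula extract much more from the same second-order inputs? And how much is gained by each additional order?

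The closest results that we know concern other families. Daskalakis and Papadimitriou (2015) show that two sums of independent indicators, with means in $[0,1/2]$ and $k$ common moments, are within $13(k+1)^{1/4}2^{-(k+1)/2}$ in total variation. Diakonikolas et al. (2016) give an example showing that exponential decay in $k$ is the correct order. Sao (2026) studies what traces of matrix powers reveal about a log-determinant. The present problem has an additional difficulty. Each cumulant of the denominator mixes a contribution from $\boldsymbol\Sigma$ with one from $\boldsymbol\mu$, so the traces of powers of $\boldsymbol\Sigma$ are not determined by the inputs.

Here, we answer both questions for the worst-case absolute error of an entry. Provided that the dimension is at least $\lceil k/2\rceil+3$, we find the minimax error up to logarithmic factors, jointly in the order $k$, the signal-to-noise ratio and the additive constant. We then show that the existing second-order formulas are optimal for their inputs up to a constant, in dimension at least four and when $\rho+\kappa\ge2$.

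## 2 Approximations of order k

#### Notation

Vectors and matrices are bold, a bar denotes an expectation, and $\|\boldsymbol\Sigma\|$ is the largest eigenvalue of $\boldsymbol\Sigma$. When two models are compared, a star marks the second one and $\Delta$ denotes their difference. The letter $C$ stands for a positive absolute constant and $C_k$ for one that depends only on $k$. Both may change from line to line.

### 2.1 Formulas and their minimax error

A model is a triple $(\boldsymbol\mu,\boldsymbol\Sigma,c)$, with $\mathbf x\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ in $\mathbb R^n$ and $c\ge0$. The auxiliary variables of Herrera-Esposito and Burge are $x_i$ and

$$d=\mathbf x^T\mathbf x+c,\qquad z_i=d-x_i^2,\qquad n_{ij}=x_ix_j .$$

The moments of $\mathbf y=\mathbf x/\sqrt d$ are

$$\gamma_i=\mathbb E[y_i]=\mathbb E\Big[\frac{x_i}{\sqrt{x_i^2+z_i}}\Big],\qquad M_{ij}=\mathbb E[y_iy_j]=\mathbb E\Big[\frac{n_{ij}}d\Big].$$

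An *order-$k$ formula* for $\gamma_i$ is an arbitrary function of the joint moments of $(x_i,z_i,d)$ of total order at most $k$. An order-$k$ formula for $M_{ij}$ is defined in the same way from $(n_{ij},d)$. Taylor approximations of degree $k$ are examples.

Multiplying $\mathbf x$ by $a>0$ and $c$ by $a^2$ leaves $\mathbf y$ unchanged, so we measure the parameters in units of the noise. For $\rho,\kappa\ge0$, let $\mathcal G(\rho,\kappa)$ be the class of models with

$$\mathbf 0\prec\boldsymbol\Sigma\preceq\mathbf I,\qquad\|\boldsymbol\mu\|^2\ge\rho,\qquad c\ge\kappa .$$

Let $\mathrm{Error}^{(1)}_k$ be the infimum, over order-$k$ formulas, of the largest value of $|\widetilde\gamma_i-\gamma_i|$ over all $i$ and all $n$-dimensional models in this class. Define $\mathrm{Error}^{(2)}_k$ likewise for $M_{ij}$. The formulas may depend on $n$, $\rho$, $\kappa$ and the indices.

As usual in optimal recovery (Micchelli and Rivlin, 1977), each minimax error is half the largest gap in an entry between two models that supply the same inputs. Any pair of models can be rescaled by a common factor into $\mathcal G(0,0)$. The case $\rho=\kappa=0$ is therefore the case of unrestricted parameters.

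A denominator $\sqrt{\mathbf x^T\mathbf B\mathbf x+c}$ with $\mathbf B\succ\mathbf 0$ reduces to this setting on replacing $\mathbf x$ by $\mathbf B^{1/2}\mathbf x$. Our results then apply to the moments of $\mathbf B^{1/2}\mathbf y$.

### 2.2 The optimal accuracy

Define

$$R=R_k(\rho,\kappa)=\max_{0<q<1}\;q^k(1-q)^{k/2}\exp\Big(-\frac{2\rho q}{(1+q)^2}-\frac{2\kappa q}{(1-q)^2}\Big).\tag{1}$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $k\ge2$, $\rho,\kappa\ge0$, $n\ge\lceil k/2\rceil+3$ and $p\in\{1,2\}$,*

$$k^{-C}R\;\le\;\mathrm{Error}^{(p)}_k\;\le\;C\,R\,\log^4(1/R).$$

*The upper bound holds in every dimension. The lower bound holds even if $c=\kappa$ and the formula is also given $\|\boldsymbol\mu\|$, $\operatorname{tr}\boldsymbol\Sigma$ and $\|\boldsymbol\Sigma\|$.*

The function $q\sqrt{1-q}$ increases up to $q=2/3$ and then decreases. Its maximum is

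$$\theta=\sqrt{4/27}\approx0.385 .$$

The exponential factor in (1) is nonincreasing in $q$. Hence (1) has a maximizer $q_0\le2/3$, and $R\le R_k(0,0)=\theta^k$. In particular, $k$ is at most a constant multiple of $\log(1/R)$.

With unrestricted parameters, Theorem 1 gives a minimax error of $\theta^kk^{O(1)}$. Asymptotically, each decimal digit of accuracy costs $2.41$ orders. For $\kappa=0$, the base $R^{1/k}$ depends only on $\rho/k$. It is about $0.385$, $0.239$ and $0.020$ at $\rho/k=0$, $1$ and $10$.

### 2.3 Laplace transform of the denominator

Both bounds use the classical integral representation of negative powers (see Magnus, 1986):

$$\gamma_i=\frac1{\sqrt{2\pi}}\int_0^\infty t^{-1/2}\,\mathbb E[x_ie^{-td/2}]\,dt,\qquad M_{ij}=\frac12\int_0^\infty\mathbb E[n_{ij}e^{-td/2}]\,dt.\tag{2}$$

Write $w(t)=\mathbb E[e^{-td/2}]=e^{-\psi(t)/2}$. A Gaussian integral gives

$$\psi(t)=\log\det(\mathbf I+t\boldsymbol\Sigma)+t\boldsymbol\mu^T(\mathbf I+t\boldsymbol\Sigma)^{-1}\boldsymbol\mu+ct=\int\frac{t}{1+t\lambda}\,\nu(d\lambda),\tag{3}$$

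where

$$\nu=N(\lambda)\,d\lambda+\sum_l m_l^2\,\delta_{\lambda_l}+c\,\delta_0 .$$

Here $\lambda_l$ are the eigenvalues of $\boldsymbol\Sigma$, and $m_l$ are the coordinates of $\boldsymbol\mu$ in an orthonormal eigenbasis. For $\lambda>0$, $N(\lambda)$ counts the eigenvalues that are at least $\lambda$.

Expanding (3) at $t=0$ shows that the $j$-th cumulant of $d$ is $2^{j-1}j!\int\lambda^{j-1}d\nu$. Thus two denominators share their first $k$ moments exactly when $\sigma=\nu-\nu^*$ annihilates all polynomials of degree less than $k$.

For two models we put $u=(\psi+\psi^*)/4$, which is nondecreasing in $t$. Then

$$|\Delta w|=2e^{-u}\sinh(|\Delta\psi|/4).\tag{4}$$

Finally, define $q=q(t)\in(0,1)$ by $t=4q/(1-q)^2$. In this variable the exponential factor in (1) is

$$W(t)=\exp\Big(-\frac{\rho t}{2(1+t)}-\frac{\kappa t}2\Big).$$

## 3 Lower bound on the approximation accuracy

In this section, we construct two models that supply the same inputs for $\gamma_1$ and $M_{11}$ but have different values of these entries. Matching moments on Chebyshev points is a standard device (e.g. Kong and Valiant, 2017). The new step is to let the means compensate for the difference between the spectra, so that each model needs only about $k/2$ eigenvalues.

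### 3.1 Construction

Let $K=k+1$, and let $t_0=4q_0/(1-q_0)^2$, which is at most $24$. Let $\omega(\lambda)=T_K(2\lambda-1)$ be the Chebyshev polynomial of $[0,1]$, with zeros $\xi_1>\dots>\xi_K$. We use the standard facts

$$|\omega|\le1,\quad|\omega'|\le2K^2\ \text{ on }[0,1],\qquad(-1)^{j-1}\omega'(\xi_j)\ge2K,\qquad\xi_K\ge\frac1{4K^2}.$$

**Variances.** Put $m=\lfloor K/2\rfloor$ and $\delta=\sum_{j=1}^m(\xi_{2j-1}-\xi_{2j})\le\xi_1-\xi_K$. Take two blocks of $m+1$ independent Gaussian coordinates, with variances

$$(\xi_1,\xi_3,\dots,\xi_{2m-1},\ \xi_K)\qquad\text{and}\qquad(\xi_2,\xi_4,\dots,\xi_{2m},\ \xi_K+\delta).$$

The blocks have equal traces. The difference $D=N-N^*$ of their counting functions is, almost everywhere, the indicator of $\bigcup_{j\le m}(\xi_{2j},\xi_{2j-1})$ minus that of $(\xi_K,\xi_K+\delta)$. So $|D|\le1$, and $D$ is supported in $[\xi_K,1]$.

**Means.** Define

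$$I(v)=\int_0^1\frac{\omega(\lambda)D(\lambda)}{\lambda-v}\,d\lambda,\qquad\Lambda=2+4\log(2K).$$

We claim that $|I(v)|\le\Lambda$ when $v$ is a zero of $\omega$ or $v<0$. For $v=\xi_j$, the integrand is at most $\min(2K^2,|\lambda-\xi_j|^{-1})$ in absolute value, and this integrates to at most $2+2\log(2K^2)$. For $v<0$, we have $|I(v)|\le\log(1/\xi_K)\le2\log(2K)$.

Set

$$A=2\Lambda+\frac1{t_0},\qquad b_j=\frac{A-I(\xi_j)}{\omega'(\xi_j)} .$$

Then $b_j$ has sign $(-1)^{j-1}$, and $\sum_j|b_j|\le A$. For odd $j$, give mean $\sqrt{b_j}$ to the coordinate of the first block listed with variance $\xi_j$. For even $j$, give mean $\sqrt{-b_j}$ to the corresponding coordinate of the second block. The remaining coordinates have mean zero.

**The two models.** Complete each block to a vector in $\mathbb R^n$ with the same independent coordinates:

- $x_1\sim\mathcal N(t_0^{-1/2},1)$;
- $x_2\sim\mathcal N(\sqrt\rho,1)$;
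- as many $\mathcal N(0,1/n)$ coordinates as are needed.

This is possible because $m+3=\lceil k/2\rceil+3\le n$. Take $c=\kappa$. Both models belong to $\mathcal G(\rho,\kappa)$.

For the rest of this section, $\nu,\psi,w,u$ refer to $z_1$, which is the denominator of the model with $x_1$ removed. By construction,

$$\sigma=D(\lambda)\,d\lambda+\sum_jb_j\,\delta_{\xi_j}.$$

### 3.2 The inputs agree

For a continuous function $f$, let $\mathcal If$ be its Lagrange interpolant at the points $\xi_j$. The definition of $b_j$ gives

$$\int f\,d\sigma=\int(f-\mathcal If)\,D\,d\lambda+A\sum_j\frac{f(\xi_j)}{\omega'(\xi_j)}.\tag{5}$$

If $f$ is a polynomial of degree at most $K-2=k-1$, both terms vanish. So $z_1$ and $z_1^*$ share their first $k$ moments.

In both models $x_1$ has the same law and is independent of $z_1$. Every monomial of order at most $k$ in $(x_1,z_1,d)$ or in $(n_{11},d)$ is a polynomial in $(x_1,z_1)$ of degree at most $k$ in $z_1$. All the inputs therefore agree.

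The models also have the same $\operatorname{tr}\boldsymbol\Sigma$, and both have $\|\boldsymbol\Sigma\|=1$. Since $\bar z_1=\bar z_1^*$, they have the same $\|\boldsymbol\mu\|$.

### 3.3 The moments differ

Apply (5) to $f(\lambda)=t/(1+t\lambda)=1/(\lambda-v)$, where $v=-1/t$. The identities

$$f-\mathcal If=\frac{\omega(\lambda)}{\omega(v)(\lambda-v)},\qquad\sum_j\frac{f(\xi_j)}{\omega'(\xi_j)}=-\frac1{\omega(v)}$$

give

$$\Delta\psi(t)=-\frac{A-I(v)}{\omega(v)}.$$

Since $A-I(v)\ge A/2$, the difference $\Delta w(t)$ has the same sign for all $t>0$.

With $q=q(t)$, the explicit form of $T_K$ gives

$$|\omega(v)|=\frac{q^{-K}+q^K}2\le q^{-K},\qquad\prod_j(1+t\xi_j)=\frac{1+q^{2K}}{(1-q)^{2K}}.\tag{6}$$

Now restrict to $t\in[(1-1/K)t_0,\,t_0]$. Because $q(t)/t$ is decreasing, $q\ge(1-1/K)q_0$. Also $A\ge1/t_0\ge1/(36q_0)$. Hence

$$|\Delta\psi(t)|\ge\tfrac12Aq^K\ge q_0^k/288 .$$

Next, (3) and $t_0\le24$ give

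$$u(t)\le u(t_0)\le\tfrac14\log\prod_j(1+t_0\xi_j)+\tfrac14t_0A-\log W(t_0)+C .$$

We have $t_0A\le48\Lambda+1\le C\log k$. By (6),

$$e^{-u(t)}\ge k^{-C}(1-q_0)^{k/2}W(t_0).$$

Equation (4) and $\sinh s\ge s$ now show that $|\Delta w(t)|\ge k^{-C}R$ throughout this interval.

By (2) and independence,

$$\Delta\gamma_1=\frac1{\sqrt{2\pi}}\int_0^\infty t^{-1/2}\,\mathbb E[x_1e^{-tx_1^2/2}]\,\Delta w\,dt,\qquad\Delta M_{11}=\frac12\int_0^\infty\mathbb E[x_1^2e^{-tx_1^2/2}]\,\Delta w\,dt .$$

For $p=1,2$, a Gaussian integral gives

$$\mathbb E[x_1^pe^{-tx_1^2/2}]\ge t_0^{-p/2}(1+t)^{-p-1/2}e^{-t/(2t_0)}.$$

This is positive for all $t$, and at least $t_0^{-p/2}/C$ for $t\le t_0$. Neither integrand changes sign, so we may keep only the interval above, whose length is $t_0/K$. Both $|\Delta\gamma_1|$ and $|\Delta M_{11}|$ are therefore at least $k^{-C}R$.

A formula returns the same value for the two models, so it errs by at least half the gap on one of them. This proves the lower bound in Theorem 1. ∎

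## 4 Upper bound on the minimax error

In this section, we show that no pair of models does substantially better than the pair above. We allow singular covariance matrices in $\mathcal G(\rho,\kappa)$ here, and write $\ell=\log(1/R)>1$.

### 4.1 The denominator

The main estimate is the following inequality, proved in Appendices A and B. Let

$$G_k(t)=\max_{0<q\le q(t)}q^k(1-q)^{k/2}.$$

**Proposition 1.** *Suppose that $\boldsymbol\Sigma,\boldsymbol\Sigma^*\preceq\mathbf I$ and that $d,d^*$ share their first $k$ moments. Then, for all $t>0$,*

$$|\Delta\psi(t)|\le162\,G_k(t)\,\big[\det(\mathbf I+t\boldsymbol\Sigma)\det(\mathbf I+t\boldsymbol\Sigma^*)\big]^{1/4}\,\big(\psi(t)+\psi^*(t)\big).$$

The determinants weaken this bound, but by (3) they also make $w$ and $w^*$ small. The two effects cancel.

**Lemma 1.** *If two models in $\mathcal G(\rho,\kappa)$ share the first $k$ moments of $d$, then $|\Delta w(t)|\le450R\ell$ for all $t>0$.*

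*Proof.* By (3), $\det(\mathbf I+t\boldsymbol\Sigma)\le e^{\psi}W^2$, and the same holds for the second model. Since $W$ is nonincreasing, $G_k(t)W(t)\le R$. Proposition 1 therefore gives

$$|\Delta\psi|/4\le162\,R\,u\,e^u.$$

The right side is continuous and nondecreasing in $t$, and starts at zero. As long as it is at most $1$, we have $u\le\ell$, and (4) gives $|\Delta w|\le324\sinh(1)\,R\ell$.

Suppose that the right side reaches $1$ at $t_1$. For $t\ge t_1$, monotonicity of $w$ and $w^*$ gives

$$0\le w(t),\,w^*(t)\le e^{1-u(t_1)}=162\,e\,R\,u(t_1)\le450R\ell.\qquad∎$$

### 4.2 The numerators

**Lemma 2.** *If two models in $\mathcal G(\rho,\kappa)$ share the joint moments of $(n_{ij},d)$ up to order $k$, then for all $t>0$*

$$t\,\big|\Delta\mathbb E[n_{ij}e^{-td/2}]\big|\le CR\ell^3 .$$

*If they share those of $(x_i,d)$, the same bound holds for $\sqrt t\,\big|\Delta\mathbb E[x_ie^{-td/2}]\big|$.*

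*Proof.* Fix $t$, and let

$$H(\zeta)=\Delta\mathbb E\big[e^{-t(d+\zeta n_{ij})/2}\big].$$

Since $|n_{ij}|\le d$, this function is analytic and bounded by $2$ on the unit disk.

Write $n_{ij}=\mathbf x^T\mathbf A\mathbf x$ with $\mathbf A$ symmetric and $\|\mathbf A\|\le1$, and put $h=1/(2\ell)$. For real $|\zeta|\le h$, the variable $(d+\zeta n_{ij})/(1+h)$ is the denominator of the model with vector $(1+h)^{-1/2}(\mathbf I+\zeta\mathbf A)^{1/2}\mathbf x$ and constant $c/(1+h)$. This model lies in $\mathcal G((1-2h)\rho,(1-2h)\kappa)$. The two denominators obtained in this way share their first $k$ moments.

From (1),

$$R\le R_k\big((1-2h)\rho,(1-2h)\kappa\big)\le R^{1-2h}=eR .$$

Lemma 1 thus gives $|H|\le CR\ell$ on $[-h,h]$.

Let $P$ be the Taylor polynomial of $H$ of degree $L=\lceil2\ell\rceil$. Since $h<1/2$, Cauchy's estimates give $|H-P|\le2^{1-L}\le2R$ on $[-h,h]$. By Bernstein's inequality,

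$$|H'(0)|=|P'(0)|\le\frac Lh\max_{[-h,h]}|P|\le CR\ell^3 .$$

As $H'(0)=-\tfrac t2\Delta\mathbb E[n_{ij}e^{-td/2}]$, this proves the first claim.

For the second claim, append the constant coordinate $x_0=t^{-1/2}$ to both vectors. The enlarged models remain in the class, and share the joint moments of $(x_0x_i,\,d+1/t)$ up to order $k$. The first claim applies to them, and

$$t\,\mathbb E\big[x_0x_ie^{-t(d+1/t)/2}\big]=e^{-1/2}\sqrt t\;\mathbb E[x_ie^{-td/2}].\qquad∎$$

### 4.3 The first and second moments

Consider two models that supply the same inputs for an entry. In particular they have the same $\bar d$, and we put $s=t\bar d$.

Applying $\log(1+a)+b/(1+a)\ge\log(1+a+b)$ to each eigenvalue in (3) shows that $w(t)\le(1+s)^{-1/2}$. For $v\ge0$, both $\sqrt v\,e^{-v/2}$ and $ve^{-v/2}$ are at most $\min(\sqrt v,\,2e^{-v/4})$. Taking $v=td$, we obtain in each model

$$\sqrt t\,\big|\mathbb E[x_ie^{-td/2}]\big|,\quad t\,\big|\mathbb E[n_{ij}e^{-td/2}]\big|\;\le\;3\min(s^{1/2},s^{-1/2}).$$

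Up to constants, the integrals in (2) are integrals of these quantities against $dt/t$. The ranges $s<R^2$ and $s>R^{-2}$ contribute at most $CR$. The remaining range has measure $4\ell$, and Lemma 2 applies on it. The entry therefore differs between the two models by at most $CR\ell^4$.

Consequently, one may select any model in the class that reproduces the inputs and evaluate (2) for it. This is an order-$k$ formula with error at most $CR\ell^4$, which completes the proof of Theorem 1. ∎

## 5 Optimality of the Taylor approximations

For a fixed order, the logarithmic factors can be removed and the formula can be made explicit. Take either $x_i/\sqrt{x_i^2+z_i}$ or $n_{ij}/d$, viewed as a function of its two auxiliary variables, and proceed as follows.

1. Expand the function to degree $2k-2$ around the means of the two variables.
2. Write the expectation of this polynomial in terms of joint cumulants.
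3. Delete every term that contains a cumulant of order greater than $k$.

The result is an order-$k$ formula, which we call the *truncated Taylor formula*. For $k=2$ nothing is deleted, and it coincides with the formulas of Herrera-Esposito and Burge (2025).

**Theorem 2.** *Let $k\ge2$. For every model with $\bar d\ge2\|\boldsymbol\Sigma\|$, the truncated Taylor formula has error at most $C_k(\|\boldsymbol\Sigma\|/\bar d)^k$ in each entry. Moreover, if $\rho+\kappa\ge2$ and $n\ge\lceil k/2\rceil+3$, then for $p=1,2$*

$$C_k^{-1}(\rho+\kappa)^{-k}\le\mathrm{Error}^{(p)}_k\le C_k(\rho+\kappa)^{-k},$$

*and this formula attains the upper bound.*

*Proof.* The first claim is proved in Appendix C. It implies the upper bound because $\bar d\ge\rho+\kappa$ in the class. For the lower bound, take $q=1/(\rho+\kappa)$ in (1). This gives $R\ge e^{-10}2^{-k/2}(\rho+\kappa)^{-k}$, and Theorem 1 applies. ∎

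In particular, for $n\ge4$ and $\rho+\kappa\ge2$, the existing second-order formulas have worst-case error of exact order $(\rho+\kappa)^{-2}$. No formula with the same inputs improves on them by more than an absolute constant factor.

## 6 Discussion

Our results separate two ways of improving the approximations of Herrera-Esposito and Burge. Under the conditions of Theorem 2, a better use of the second-order inputs gains at most a constant. Using more moments gains an exponential factor, even with no assumption on the parameters, and (1) gives the best possible rate. The ratio $\|\boldsymbol\Sigma\|/\bar d$ in Theorem 2 is also consistent with their simulations, in which the eigenvalues of $\boldsymbol\Sigma$ scale as $s^2/n$ for a noise scale $s$.

Exponential convergence depends on the input being Gaussian. Let $x_1=1$, $x_2=\tau g$ and $c=0$. Take $g$ either standard normal or distributed according to the $(2m+1)$-point Gauss–Hermite rule, with $m=\lceil k/2\rceil$. The first $k$ moments of $g^2$ agree in the two cases. As $\tau\to\infty$, the gap in $\gamma_1$ tends to the weight of the rule at the origin, which is $(2m)!!/(2m+1)!!$ and has order $k^{-1/2}$. Without a distributional assumption, the error can thus decay only polynomially.

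The lower bounds concern entrywise formulas. They do not apply to methods that use the whole of $(\boldsymbol\mu,\boldsymbol\Sigma)$, such as numerical integration of (2). They are also worst-case bounds, and they do not address the accuracy of parameters fitted by moment matching. The refitting rule of Section 4 assumes exact inputs, and we have not given an efficient implementation of it. Finding one, and determining the exact polynomial factor in Theorem 1, remain open.

## Appendix A. An inequality for polynomial extrapolation

For $k\ge1$ and distinct points $s_0,\dots,s_k\in[0,t]$, define

$$S=\sum_j\prod_{l\ne j}\frac1{|s_j-s_l|},\qquad r=\prod_j(1+s_j)^{1/(2k)} .$$

**Lemma 3.** $\;1/S\le2\min\{r(r-1),\,t/4\}^k$.

The weights in the proof are those of a persymmetric Jacobi matrix (de Boor and Golub, 1978). Determinant bounds of a similar kind appear in the analysis of conjugate gradients (Kaporin, 1994).

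*Proof.* Give the point $s_j$ probability $\pi_j=S^{-1}\prod_{l\ne j}|s_j-s_l|^{-1}$. Every monic polynomial $P$ of degree $k$ has $k$-th divided difference equal to $1$, so

$$1/S\le\sum_j\pi_j|P(s_j)|.\tag{7}$$

Taking the monic Chebyshev polynomial of $[0,t]$ gives $1/S\le2(t/4)^k$.

Next, let $\mathbf J$ be the Jacobi matrix of $\pi$, indexed by $0,\dots,k$, with off-diagonal entries $a_1,\dots,a_k>0$. Its eigenvalues are the points $s_j$. The monic orthogonal polynomial of degree $k$ has $L^2(\pi)$ norm $a_1\cdots a_k$. By (7) and Cauchy–Schwarz, $1/S\le a_1\cdots a_k$.

The matrix $\mathbf J$ is positive semidefinite, and its proper leading blocks are positive definite by strict interlacing. Its Cholesky factorization therefore gives numbers $p_0=0$, $p_1,\dots,p_{2k}>0$ and $p_{2k+1}\ge0$ with

$$J_{jj}=p_{2j}+p_{2j+1},\qquad a_j^2=p_{2j-1}p_{2j}.$$

Define $r_0=1$ and $r_l=1+p_l/r_{l-1}$. The successive pivots of $\mathbf I+\mathbf J$ are $r_{2j}r_{2j+1}$. Indeed, the first is $1+p_1=r_0r_1$, and

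$$1+J_{jj}-\frac{a_j^2}{r_{2j-2}r_{2j-1}}=1+p_{2j+1}+\frac{p_{2j}}{r_{2j-1}}=r_{2j}r_{2j+1}.$$

Hence $r^{2k}=\det(\mathbf I+\mathbf J)\ge r_1\cdots r_{2k}$, so the geometric mean of $r_1,\dots,r_{2k}$ is at most $r$. The geometric mean is superadditive, so that of the numbers $r_l-1$ is at most $r-1$. Therefore

$$\prod_{j=1}^ka_j^2=\prod_{l=1}^{2k}(r_l-1)r_{l-1}\le\prod_{l=1}^{2k}(r_l-1)r_l\le[r(r-1)]^{2k}.\qquad∎$$

**Lemma 4.** *For $k\ge0$ and $t\ge s_0>\dots>s_k\ge0$, let*

$$\mathcal L=\sum_j\prod_{l\ne j}\frac{1+s_l}{|s_j-s_l|}.$$

*Then $\;1/\mathcal L\le162\,G_k(t)\prod_j(1+s_j)^{1/4}$.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial.

Suppose first that $s_0\le80$. Then $\mathcal L\ge Sr^{2k}/81$, and Lemma 3 gives

$$\mathcal L^{-1}\prod_j(1+s_j)^{-1/4}\le162\Big[\min\{r(r-1),\,t/4\}\,r^{-5/2}\Big]^k.$$

Put $q=1-1/r$, so that $r(r-1)=q/(1-q)^2$. If $q\le q(t)$, the bracket equals $q\sqrt{1-q}$. If $q>q(t)$, it equals $(t/4)(1-q)^{5/2}$, which is at most $q(t)\sqrt{1-q(t)}$. In both cases its $k$-th power is at most $G_k(t)$.

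Suppose now that $s_0>80$. Then $t>24$, so $G_k(t)=\theta^k$ and $G_{k-1}(t)=\theta^{k-1}$. Deleting $s_0$ does not increase $\mathcal L$, because $(1+s_0)/(s_0-s_j)\ge1$ for $j\ge1$. The claim follows from the induction hypothesis and $(1+s_0)^{1/4}>3>1/\theta$. ∎

## Appendix B. Proof of Proposition 1

The measure $\sigma=\nu-\nu^*$ is supported in $[0,1]$ and annihilates polynomials of degree less than $k$.

**Discretization.** The eigenvalues of the two models cut $[0,1]$ into open intervals on which $N-N^*$ is constant. On each interval, replace Lebesgue measure by the $m$-point Gauss–Legendre rule, with $m\ge k$, and keep the atoms of $\sigma$. The resulting measure $\sigma_m$ has finite support and still annihilates these polynomials. As $m\to\infty$, integrals of continuous functions against $\sigma_m$ and $|\sigma_m|$ converge to those against $\sigma$ and $|\sigma|$.

If $\sigma_m$ has positive mass at $\lambda>0$, then either $\lambda$ is an eigenvalue of $\boldsymbol\Sigma$ or $N(\lambda)>N^*(\lambda)$. If the mass is negative, the same holds with the models exchanged.

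**Decomposition.** We use the decomposition into elementary vectors (Rockafellar, 1969). Consider the measures on the support of $\sigma_m$ that annihilate polynomials of degree less than $k$ and whose signs agree weakly with those of $\sigma_m$. They form a pointed polyhedral cone, so $\sigma_m=\sum_a\tau_a$ with each $\tau_a$ on an extreme ray. Since the signs agree, $|\sigma_m|=\sum_a|\tau_a|$.

An extreme ray has at most $k+1$ support points, because there are $k$ linear constraints. It has at least $k+1$, because Vandermonde matrices are nonsingular. Each $\tau_a$ is therefore a multiple of a divided difference at points $\eta_0>\dots>\eta_k$, and its signs alternate.

The $k$-th divided difference of $1/(1+s)$ at points $s_j$ is $(-1)^k/\prod_j(1+s_j)$. With $s_j=t\eta_j$ and $\mathcal L$ as in Lemma 4, it follows that

$$\Big|\int\frac{t\,d\tau_a}{1+t\lambda}\Big|=\frac1{\mathcal L}\int\frac{t\,d|\tau_a|}{1+t\lambda}.\tag{8}$$

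**Counting eigenvalues.** Let $P_j$ and $Q_j$ be the numbers of points of positive and negative mass among $\eta_0,\dots,\eta_j$. We claim that, whenever $\eta_j>0$,

$$N(\eta_j)\ge P_j\qquad\text{and}\qquad N^*(\eta_j)\ge Q_j .$$

We argue by induction on $j$, starting from $\eta_{-1}=\infty$ and $P_{-1}=Q_{-1}=0$. By symmetry, suppose that the mass at $\eta_j$ is positive. Then $Q_j=Q_{j-1}\le N^*(\eta_j)$. If $\eta_j$ is an eigenvalue of $\boldsymbol\Sigma$, then

$$N(\eta_j)\ge N(\eta_{j-1})+1\ge P_j.$$

Otherwise

$$N(\eta_j)\ge N^*(\eta_j)+1\ge Q_j+1\ge P_j,$$

where the last step uses alternation. This proves the claim.

Thus, whenever $\eta_j>0$, the two models together have at least $j+1$ eigenvalues that are at least $\eta_j$. Hence

$$\prod_j(1+t\eta_j)\le\det(\mathbf I+t\boldsymbol\Sigma)\det(\mathbf I+t\boldsymbol\Sigma^*).$$

Insert this bound and Lemma 4 into (8), sum over $a$, and let $m\to\infty$. Since $|\sigma|\le\nu+\nu^*$, equation (3) gives Proposition 1. ∎

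## Appendix C. Error of the truncated Taylor formula

The formula is invariant under rescaling of the model, so we may assume $\bar d=1$. Put $\varepsilon=\|\boldsymbol\Sigma\|\le1/2$. Let $\mathbf v$ denote $(x_i,z_i)$ or $(n_{ij},d)$, and let $f$ be the corresponding function.

**Cumulants.** Write $\mathbf x=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf g$, with $\mathbf g$ standard normal. Up to an additive constant, a linear combination of the entries of $\mathbf v$ with coefficients in $[-1,1]$ has the form $\mathbf g^T\mathbf Q\mathbf g+\mathbf b^T\mathbf g$. Because $\operatorname{tr}\boldsymbol\Sigma\le1$ and $\|\boldsymbol\mu\|\le1$, we have

$$\|\mathbf Q\|\le2\varepsilon,\qquad\operatorname{tr}|\mathbf Q|\le2,\qquad\|\mathbf b\|^2\le25\varepsilon.$$

Its cumulant of order $j\ge2$ is (Mathai and Provost, 1992)

$$2^{j-1}(j-1)!\operatorname{tr}\mathbf Q^j+2^{j-3}j!\,\mathbf b^T\mathbf Q^{j-2}\mathbf b,$$

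which is at most $C_j\varepsilon^{j-1}$ in absolute value. By polarization, the same bound holds for every joint cumulant of $\mathbf v$ of order $j$.

A central moment of order $j$ is a sum of products of cumulants, taken over partitions into blocks of size at least two. It is therefore at most $C_j\varepsilon^{\lceil j/2\rceil}$ in absolute value.

**Remainder.** At the mean of $\mathbf v$, the denominator of $f$ is bounded away from zero, since $\bar d=1$ and $\mu_i^2+\bar z_i=1-\Sigma_{ii}\ge1/2$. So $f$ has derivatives up to order $2k$ bounded by $C_k$ on a ball of fixed radius around $\bar{\mathbf v}$. Also $|f(\mathbf v)|\le1$ almost surely.

Let $T$ be the Taylor polynomial of $f$ of degree $2k-1$. Treating the ball and its complement separately gives

$$|f(\mathbf v)-T(\mathbf v)|\le C_k\|\mathbf v-\bar{\mathbf v}\|^{2k}.$$

The right side has expectation at most $C_k\varepsilon^k$. The terms of $\mathbb E[T(\mathbf v)]$ of degree $2k-1$ obey the same bound. So does every term containing a cumulant of order greater than $k$. Removing these terms leaves the truncated Taylor formula, whose error is thus at most $C_k\varepsilon^k$. ∎

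## References

Ahmed, M., Ghazal, M., Mahadi, M., Al-Naffouri, T.Y. (2026). Quadratic forms in Gaussian random variables: theoretical results and applications. arXiv:2605.09577.

Carandini, M., Heeger, D.J. (2012). Normalization as a canonical neural computation. *Nature Reviews Neuroscience* 13.

Daskalakis, C., Papadimitriou, C. (2015). Sparse covers for sums of indicators. *Probability Theory and Related Fields* 162. arXiv:1306.1265.

de Boor, C., Golub, G.H. (1978). The numerically stable reconstruction of a Jacobi matrix from spectral data. *Linear Algebra and its Applications* 21.

Diakonikolas, I., Kane, D.M., Stewart, A. (2016). Optimal learning via the Fourier transform for sums of independent integer random variables. *Conference on Learning Theory*. arXiv:1505.00662.

Herrera-Esposito, D., Burge, J. (2025). Projected normal distribution: moment approximations and generalizations. arXiv:2506.17461.

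Kaporin, I.E. (1994). New convergence results and preconditioning strategies for the conjugate gradient method. *Numerical Linear Algebra with Applications* 1.

Kong, W., Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics* 45.

Liu, H., Tang, Y., Zhang, H.H. (2009). A new chi-square approximation to the distribution of non-negative definite quadratic forms in non-central normal variables. *Computational Statistics & Data Analysis* 53.

Magnus, J.R. (1986). The exact moments of a ratio of quadratic forms in normal variables. *Annales d'Économie et de Statistique* 4.

Mathai, A.M., Provost, S.B. (1992). *Quadratic Forms in Random Variables*. Marcel Dekker.

Micchelli, C.A., Rivlin, T.J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum.

Paine, P.J., Preston, S.P., Tsagris, M., Wood, A.T.A. (2018). An elliptically symmetric angular Gaussian distribution. *Statistics and Computing* 28.

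Paolella, M.S. (2003). Computing moments of ratios of quadratic forms in normal variables. *Computational Statistics & Data Analysis* 42.

Rockafellar, R.T. (1969). The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*. University of North Carolina Press.

Sao, P. (2026). What trace powers reveal about log-determinants: closed-form estimators, certificates, and failure modes. arXiv:2601.12612.
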